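\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Df}{\mathcal{D}_\varphi}
\newcommand{\DK}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\DHe}{\mathcal{D}_{\mathrm{H}}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\He}{{\mathrm{H}}}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Wa}{\mathsf{W}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Information bounds for rough perturbations of elliptic diffusions}
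\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound $\varphi$-divergences, on a finite time interval, between the time-marginal laws of an It\^o process and those of an approximating diffusion with the same initial law. The approximating diffusion is uniformly elliptic and has regular coefficients obeying global bounds. No spatial regularity is required of the reference dynamics. The bound of Branicki and Uda for this problem contains the unknown density, its logarithmic gradient, and a derivative of the error in the diffusion matrix. We remove all three in two regimes. First, suppose that the approximating drift is bounded and Lipschitz in time, and that the coefficient error has sufficiently small uniform size $\varepsilon$. For each $\varphi$ of polynomial growth the divergence is then $O(\varepsilon^2)$ in time average. It is $O(\varepsilon^2)$ at every time if the reference is an SDE whose diffusion error also has size $\varepsilon$ in a H\"older norm in time alone. Second, with no smallness assumption, the time integrals of the squared Hellinger distance and of the KL-divergence are bounded by mean values of explicit losses in the coefficients. The Hellinger bound allows degenerate and deterministic reference dynamics. Examples show that the order of the bounds and the classes of $\varphi$ are optimal.

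\medskip
\noindent\textbf{Keywords}: Lagrangian uncertainty quantification, information inequalities, $\varphi$-divergence, Kolmogorov equations, maximal regularity, optimal transport.
\end{abstract}

\maketitle

\section{Introduction}

Consider a reference dynamics and its approximation, on $\R^d$ or on a flat torus,
\begin{align}
dX_t&=b^\mu(t,X_t)\,dt+\sigma^\mu(t,X_t)\,dW^\mu_t,\label{SDE1}\\
dY_t&=b^\nu(t,Y_t)\,dt+\sigma^\nu(t,Y_t)\,dW^\nu_t,\label{SDE2}
\end{align}
with diffusion matrices $a^\mu,a^\nu$ and time-marginal laws $\mu_t,\nu_t$, where $\mu_0=\nu_0$. Lagrangian uncertainty quantification asks how the (Eulerian) error in the coefficients affects the prediction of $\E[f(X_t)]$ by $\E[f(Y_t)]$. Branicki and Uda \cite{BU} bound the prediction error by a $\varphi$-divergence, and then link the divergence to the coefficients. The link is \cite[Theorem 5.2]{BU}. For two uniformly elliptic equations with regular coefficients and a bounded initial density, it reads
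\begin{equation}\label{BUbound}
\Df(\mu_t\|\nu_t)\le\frac12\int_0^t\!\!\int\big|(a^\nu)^{-1/2}\varTheta\big|^2\varphi''(\eta_s)\,\eta_s^2\,d\nu_s\,ds,
\qquad
\varTheta=b^\mu-b^\nu-\frac{\dv\big((a^\mu-a^\nu)\rho^\mu\big)}{2\rho^\mu},
\end{equation}
where $\rho^\mu_s$ is the density of $\mu_s$ and $\eta_s=d\mu_s/d\nu_s$. The case of the KL-divergence is due to Bogachev, R\"ockner and Shaposhnikov \cite{BRS}. Three features limit the use of \eqref{BUbound}:
\begin{itemize}
\item[\bf(i)] It is not closed, since its right-hand side contains $\eta$ and $\nabla\log\rho^\mu$.
\item[\bf(ii)] It differentiates $a^\mu-a^\nu$, so it blows up on small but rapidly oscillating errors.
\item[\bf(iii)] It needs regularity and ellipticity of the reference dynamics, which the modeller cannot choose.
\end{itemize}

Ren and Wang \cite[Theorem 3.1]{RW} obtained a closed KL bound which allows point masses as initial laws; see \cite{QRW} for kinetic equations. It requires Lipschitz diffusion matrices and retains the term $\|\dv(a^\mu-a^\nu)\|_\infty^2$. The gradient of the error also enters the recent bound used in \cite[\S D.2]{Mini}, and the density estimates of \cite{KKM} involve a spatial H\"older norm of the error. Bounds without derivatives of the error are known for weaker measures of discrepancy. These include Birrell's bounds for time-averaged, locally Lipschitz observables \cite{Bir}, and weighted $L^1$ bounds for diffusion matrices of Dini mean oscillation \cite{BS}.

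Here we prove closed bounds on $\varphi$-divergences, of the optimal quadratic order, which use no spatial regularity of the error (Theorems \ref{thm1} and \ref{thm2}). To our knowledge both are new already for the KL-divergence.

The first theorem rests on a maximal regularity estimate in which the weight is the transition density of \eqref{SDE2}. This weight is what gives control of the ratio $\eta_t$ in the tails. The $L^p$ perturbation argument, and the use of time regularity to reach a fixed time, go back to Stroock and Varadhan \cite[Chapters 7 and 9]{SV}, who work with Lebesgue measure. We implement the latter by dilating time, as in \cite{Ang}. The second theorem uses the dissipation of the Wasserstein distance, written in terms of the Hessian of the Brenier potential as in \cite{BGG}. See \cite{AJK} for this computation with different diffusion matrices, and \cite{CDGT} for a comparison of the dissipation with entropy for the one-dimensional heat equation. We show that, together with the distance itself, the dissipation controls the Hellinger and KL divergences from a transition law with variable coefficients.

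Section \ref{setup} fixes the setting and outlines the results. Section \ref{info} bounds divergences through the Brenier map, and Section \ref{prelim} collects estimates for the approximate dynamics. The theorems are proved in Section \ref{bounds} and tested on examples in Section \ref{case}. Technical proofs are in the Appendix.

\section{Main results}\label{setup}

\subsection{Problem setup and notation}
Time runs over $[0,T]$, and $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. We write $a=a^\nu$, $b=b^\nu$, $\sigma=a^{1/2}$ and $\LG_t=\frac12a:\nabla^2+b\cdot\nabla$. The transition evolution of \eqref{SDE2} is $\PP_{s,t}$. We use two assumptions on the approximate dynamics.

\begin{itemize}
\item[\bf(A)] The fields $a,b$ are continuous and $\kappa^{-1}I\le a\le\kappa I$ for some $\kappa\ge1$. Their spatial derivatives of orders $1,2,3$ are bounded and $\delta$-H\"older in $x$, uniformly in $t$, for some $\delta\in(0,1)$. Moreover $a\in\mathcal C^1$, and $(\partial_t+b\cdot\nabla)a$ is bounded.
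\item[\bf(A$^+$)] In addition, $b$ is bounded, and it is Lipschitz in $t$ uniformly in $x$.
\end{itemize}
Assumption (A) allows additive noise with a drift of linear growth. Every smooth elliptic model on a torus satisfies (A$^+$).

The reference dynamics is any It\^o process on a standard Borel probability space,
\begin{equation}\label{Ito}
X_t=X_0+\int_0^t\beta_s\,ds+\mathsf M_t,\qquad\langle\mathsf M\rangle_t=\int_0^t\alpha_s\,ds,\qquad X_t\sim\mu_t .
\end{equation}
Here $\mathsf M$ is a continuous local martingale starting at zero, and $\alpha,\beta$ are progressively measurable. Thus $X$ may be the resolved part of a larger system. Throughout, $\mu_0=\nu_0$ is an arbitrary probability measure. We say that $X$ \emph{solves} \eqref{SDE1} if $\alpha_t=a^\mu(t,X_t)$ and $\beta_t=b^\mu(t,X_t)$ with Borel fields $a^\mu,b^\mu$.

For a field $e(t,x)$ and $\gamma\in(0,1)$ we use the norm
\[
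\|e\|_{[\gamma]}=\sup_{t,x}|e(t,x)|+\sup_{s\ne t,\;x}\frac{|e(t,x)-e(s,x)|}{|t-s|^\gamma},
\]
which is the supremum norm when $e$ does not depend on time. If $r_1,\dots,r_d$ are the eigenvalues of $a^{-1}\alpha$, we define the losses
\[
\ell_\He(\alpha|a)=\sum_i(\sqrt{r_i}-1)^2,\qquad\ell_\KL(\alpha|a)=\sum_i(r_i-1-\log r_i).
\]
Then $\ell_\He\le\ell_\KL$ and $\ell_\He\le\kappa^2|\alpha-a|^2$. If $\alpha\ge ca$ with $c>0$, then also $\ell_\KL\le c^{-1}\kappa^2|\alpha-a|^2$.

Constants $c,C$ depend only on $d$, $T$, the bounds in the assumption in force, and the exponents $p,\gamma$ when these are present.

\subsection{Outline of main results}
We obtain two types of bounds.
\begin{itemize}
\item[\bf(a)] \emph{Uniformly small errors} (\S\ref{sec1}). Assume (A$^+$), let $\varphi$ have polynomial growth, and let $X$ solve \eqref{SDE1}. Then
\[
\sup_{t\le T}\Df(\mu_t\|\nu_t)\le C_\varphi\big(\|a^\mu-a^\nu\|_{[\gamma]}+\|b^\mu-b^\nu\|_\infty\big)^2,
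\]
provided that the bracket is below a threshold depending on $\varphi$, $\gamma$, $T$ and the model. A time-integrated version holds for every It\^o process with uniformly small error.

\item[\bf(b)] \emph{Errors measured in the mean} (\S\ref{sec2}). Assume (A). For every It\^o process and $\star\in\{\He,\KL\}$,
\[
\int_0^T\mathcal D_\star(\mu_t\|\nu_t)\,dt\le C\,\E\int_0^T\Big[\log\frac{eT}{t}\;\ell_\star\big(\alpha_t\,|\,a(t,X_t)\big)+|\beta_t-b(t,X_t)|^2\Big]dt .
\]
\end{itemize}
These bounds do not formally contain \eqref{BUbound}. Our global bounds and time regularity for the approximate dynamics are not assumed in \cite{BU}, (a) needs a small error, and (b) is integrated in time. Section \ref{case} shows that the last two restrictions cannot be removed.

\section{Information measures and transport inequalities}\label{info}

\subsection{$\varphi$-divergences}\label{reduc}
Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and $\mathcal C^2$ near $1$, with $\varphi(1)=0$. If $\mu=\eta\nu+\mu^s$ is the Lebesgue decomposition, set
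\[
\Df(\mu\|\nu)=\int\varphi(\eta)\,d\nu+\mu^s(\R^d)\lim_{u\to\infty}\varphi(u)/u .
\]
The functions $\varphi_\He(u)=(\sqrt u-1)^2$ and $\varphi_\KL(u)=u\log u-u+1$ give $\DHe$ and $\DK$. Every $\Df$ is jointly convex, weakly lower semicontinuous, and non-increasing under measurable maps. These properties allow three reductions in the proofs of both theorems.

First, dynamics on a torus can be lifted to $\R^d$. Second, by conditioning on $X_0$ we may take $\mu_0=\nu_0=\delta_{x_0}$, since our constants do not depend on $x_0$. Third, we may assume that $a,b$ are smooth in $x$, with bounded derivatives of every positive order. Indeed, mollification in $x$ preserves (A) and (A$^+$) with uniform bounds. The mollified coefficients converge uniformly, and under (A$^+$) the diffusion matrices converge in $\|\cdot\|_{[\gamma]}$ by interpolation. Hence the error terms converge, and the laws $\nu_t$ converge weakly.

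\subsection{Information inequalities via the Brenier map}
We shall use the following integration by parts several times.

\begin{lem}\label{ibp}
Let $\rho$ be a smooth positive probability density. Let $A$ be a smooth bounded field of non-negative symmetric matrices with $\rho^{-1}\dv(A\rho)\in L^2(\rho)$. Let $S$ be the gradient of a smooth convex function, with $S-\mathrm{id}\in L^2(\rho)$. Then $\tr(A\nabla S)\in L^1(\rho)$ and
\[
\int\langle S-\mathrm{id},\dv(A\rho)\rangle\,dx=\int\tr\big(A(I-\nabla S)\big)\rho\,dx .
\]
\end{lem}
\begin{proof}
Insert cut-offs which increase to $1$ and whose gradients tend uniformly to $0$. Use monotone convergence for the term $\tr(A\nabla S)\ge0$ and dominated convergence for the others.
\end{proof}

Let $\mu$ and $\nu=e^{-V}dy$ have smooth positive densities and finite second moments. The Brenier map $S$ from $\nu$ to $\mu$ is then a smooth diffeomorphism of $\R^d$ \cite{CF}. Put $v=S-\mathrm{id}$ and $M=\nabla S>0$, so that $\int|v|^2d\nu=\Wa_2^2(\mu,\nu)$ is the squared Wasserstein distance. In terms of the eigenvalues $m_i$ of $M$, let
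\[
g_\He(M)=\sum_i\frac{(m_i-1)^2}{1+m_i},\qquad g_\KL(M)=\sum_i(m_i-1-\log m_i),\qquad G_\star=\int g_\star(M)\,d\nu .
\]
The inequalities $(\sqrt m-1)^2\le m-1-\log m\le(m-1)^2/m$ give
\begin{equation}\label{gcomp}
g_\He(M)\le2g_\KL(M),\qquad g_\KL\big(\tfrac12(I+M)\big)\le\tfrac12g_\He(M).
\end{equation}
Finally, let $\Br(y,z)=V(y+z)-V(y)-\nabla V(y)\cdot z$.

\begin{prop}[\textbf{\textit{Divergences along the Brenier map}}]\label{static}
Suppose that $\nabla V\in L^2(\nu)$, and that $\omega\in L^1(\nu)$ satisfies $\omega(y)\ge\max\{\Br(y,v(y)),\,2\Br(y,v(y)/2)\}$. Then
\[
\DK(\mu\|\nu)\le G_\KL+\int\omega\,d\nu,\qquad\DHe(\mu\|\nu)\le6G_\He+2\int\omega\,d\nu .
\]
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app1}. The first bound is the classical computation of \cite{CE}. The second compares $\mu$ with the midpoint of the transport.

\section{Preliminaries on the approximate dynamics}\label{prelim}

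The reductions of \S\ref{reduc} are in force in this section. Let $\rho_t$ be the density of $\nu_t$. Under (A), let $x_t$ solve $\dot x_t=b(t,x_t)$ from $x_0$. Under (A$^+$), translate so that $x_0=0$ and take $x_t=0$ instead. The density $\rho_t$ varies on the length scale $1/n$, where
\[
N(t,x)=\big(1+|x-x_t|^2/t\big)^{1/2},\qquad n=N/\sqrt t,\qquad|\nabla n|\le1/t\le n^2 .
\]

\begin{prop}[\textbf{\textit{Estimates on the transition law}}]\label{kernel}
Under {\rm(A)}, for $0<t\le T$ and every smooth $g\ge0$ with $g,|\nabla g|\in L^1(\nu_t)$,
\begin{gather}
|\nabla\log\rho_t|\le Cn,\qquad|\nabla^2\log\rho_t|\le Cn^2,\label{logder}\\
\int ng\,d\nu_t\le C\int\big(|\nabla g|+g/\sqrt t\big)\,d\nu_t .\label{hardy}
\end{gather}
Under {\rm(A$^+$)} we also have $|\partial_t\log\rho_t|\le Cn^2$, $\rho_t\le Ct^{-d/2}e^{-cN^2}$, and
\begin{equation}\label{comm}
|\nabla\PP_{s,t}f|\le C\,\PP_{s,t}|\nabla f|
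\end{equation}
for smooth $f$ with bounded derivatives of every positive order.
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app2}. Bounds like \eqref{logder} go back to \cite{Sheu,Ham}, and \eqref{comm} is the Bakry--\'Emery gradient bound \cite{BGL}. We include proofs for our time-dependent setting.

\medskip
The Hessian bound in \eqref{logder} grows in $x$. The Hardy-type inequality \eqref{hardy} compensates for this growth in each of the next two results.

\begin{cor}\label{static2}
Assume {\rm(A)}. Let $\mu$ have a smooth positive density and a finite second moment, and let $G_\star$ refer to the Brenier map from $\nu_t$ to $\mu$. Then
\begin{equation}\label{st}
\mathcal D_\star(\mu\|\nu_t)\le C\big(G_\star+\Wa_2^2(\mu,\nu_t)/t\big),\qquad\star\in\{\He,\KL\}.
\end{equation}
\end{cor}
\begin{proof}
Let $\Phi(r)=\sqrt{1+r^2}-1$. It is comparable to $\min(r,r^2)$, and it satisfies $\Phi'\le1$, $(\Phi')^2\le2\Phi$ and $r\Phi'\le2\Phi$. On the segment from $y$ to $y+z$ we have $n\le n(y)+|z|/t$. Use the Hessian bound in \eqref{logder} if $n(y)|z|\le1$, and the gradient bound otherwise. This gives
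\[
\Br(y,z)\le C\big(\Phi(n(y)|z|)+|z|^2/t\big).
\]
Write $\Phi$ for $\Phi(n|v|)\le n|v|$, which is integrable. By Proposition \ref{static} and \eqref{gcomp}, it suffices to show that $\int\Phi\,d\nu_t\le C(G_\He+\Wa_2^2/t)$.

Let $z_M$ be the operator norm of $M-I$, which is integrable by Lemma \ref{ibp}. The smooth function $g=\Phi/n$ satisfies $|\nabla g|\le\Phi'z_M+3\Phi/N^2$, so \eqref{hardy} gives
\[
\int\Phi\,d\nu_t\le C_1\int\big(\Phi'z_M+\Phi/N\big)\,d\nu_t .
\]
We have $g_\He(M)\ge\frac13\min(z_M,z_M^2)$. Use $\Phi'\le1$ if $z_M\ge1$, and Young's inequality with $(\Phi')^2\le2\Phi$ if $z_M<1$. In both cases $C_1\Phi'z_M\le\frac14\Phi+Cg_\He(M)$. Next, $C_1\Phi/N\le\frac14\Phi$ where $N\ge4C_1$, and $\Phi\le n^2|v|^2\le16C_1^2|v|^2/t$ elsewhere. Absorbing $\frac12\int\Phi\,d\nu_t$ completes the proof.
\end{proof}

For $2\le p<\infty$ and $q=p/(p-1)$, put $\vartheta=(q-1)/2$ and
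\[
\|g\|_p^p=\int_0^T\!t^{-1/2}\!\int|g|^p\,d\nu_t\,dt,\qquad\tn{f}^q=\int_0^T\!t^{\vartheta}\!\int|f|^q\,d\nu_t\,dt .
\]
These norms are dual under $\langle g,f\rangle=\int_0^T\!\int gf\,d\nu_t\,dt$, and $\|1\|_p<\infty$. For $f\in\mathcal C_c^\infty((0,T)\times\R^d)$ set
\[
\bar f_t=f_t-\int f_t\,d\nu_t,\qquad u_f(s,\cdot)=\int_s^T\PP_{s,t}\bar f_t\,dt .
\]
Then $u_f$ and its spatial derivatives are bounded, $(\partial_t+\LG_t)u_f=-\bar f$, $u_f(T,\cdot)=0$ and $u_f(0,x_0)=0$.

\begin{prop}[\textbf{\textit{Maximal regularity weighted by the transition law}}]\label{maxreg}
Under {\rm(A$^+$)},
\[
\tn{n^2u_f}+\tn{n\nabla u_f}+\tn{\nabla^2u_f}\le C\tn f .
\]
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app3}. The bound on $n^2u_f$ comes from \eqref{hardy}. It allows us to sum local estimates at the scale $1/n$.

\section{Bounds on loss of information}\label{bounds}

\subsection{Bounds for uniformly small errors}\label{sec1}

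\begin{theorem}[\textbf{\textit{Information bound for measurable perturbations}}]\label{thm1}
Assume {\rm(A$^+$)} and $\mu_0=\nu_0$, and let $2\le p<\infty$, $0<\gamma<1$. There are $\varepsilon_0,C>0$, depending only on $p,\gamma,d,T$ and the bounds in {\rm(A$^+$)}, with the following properties.
\begin{itemize}
\item[(i)] Let $X$ be an It\^o process with $|\alpha_t-a(t,X_t)|+|\beta_t-b(t,X_t)|\le\varepsilon\le\varepsilon_0$. Then $\eta_t=d\mu_t/d\nu_t$ exists for a.e.\ $t$, and
\[
\int_0^Tt^{-1/2}\int|\eta_t-1|^p\,d\nu_t\,dt\le C\varepsilon^p .
\]
\item[(ii)] Let $X$ solve \eqref{SDE1} with $\varepsilon:=\|a^\mu-a^\nu\|_{[\gamma]}+\|b^\mu-b^\nu\|_\infty\le\varepsilon_0$. Then $\eta_t$ exists for every $t\in[0,T]$, and
\[
\|\eta_t-1\|_{L^p(\nu_t)}\le C\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{cor}\label{corphi}
Let $\varphi(u)=O(u^p)$ as $u\to\infty$, and let $q=p/(p-1)$. In the setting of Theorem \ref{thm1}(ii), for every $t\le T$ and $f\in L^q(\nu_t)$,
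\[
\Df(\mu_t\|\nu_t)\le C_\varphi\,\varepsilon^2,\qquad\big|\E^{\mu_t}[f]-\E^{\nu_t}[f]\big|\le C\varepsilon\,\big\|f-\E^{\nu_t}[f]\big\|_{L^q(\nu_t)} .
\]
In the setting of Theorem \ref{thm1}(i), $\int_0^T\Df(\mu_t\|\nu_t)\,dt\le C_\varphi\,\varepsilon^2$.
\end{cor}
\begin{proof}
Use $\varphi(u)\le C_\varphi(|u-1|^2+|u-1|^p)$ and H\"older's inequality.
\end{proof}

\begin{rem}
For autonomous equations, part (ii) involves only the supremum norm of the error, and the reference coefficients need only be measurable. For time-dependent equations, even absolute continuity at a given time needs some hypothesis beyond continuity and uniform ellipticity of $a^\mu$, by the example of Fabes and Kenig \cite{FK}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
For any It\^o process starting at $x_0$ with bounded $\alpha,\beta$, It\^o's formula for $u_f$ gives
\begin{equation}\label{dual}
\int_0^T\!\!\int f\,d(\mu_t-\nu_t)\,dt=\E\int_0^T\Big[\tfrac12(\alpha_t-a):\nabla^2u_f+(\beta_t-b)\cdot\nabla u_f\Big](t,X_t)\,dt .
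\end{equation}
We apply this to approximations of $X$ which have bounded densities.

For small $\varepsilon_0$ the matrix $\alpha$ is invertible. Hence there is a Brownian motion $W$ with
\[
dX_t=(b(t,X_t)+\xi_t)\,dt+(\sigma(t,X_t)+\Xi_t)\,dW_t,\qquad|\xi|+|\Xi|\le C\varepsilon,
\]
where $\Xi_t=\alpha_t^{1/2}-\sigma(t,X_t)$. Let $h\in(0,1)$. Define $(\xi^h,\Xi^h)$ to be zero on $[0,2h)$. On $[kh,(k+1)h)$, $k\ge2$, let it be the average of $(\xi,\Xi)$ over $[(k-2)h,(k-1)h)$. Let $\zeta_h(x)=\zeta(hx)$, where $\zeta\in\mathcal C_c^\infty$, $0\le\zeta\le1$, and $\zeta=1$ near the origin. Let $X^h$ start at $x_0$ and solve
\[
dX^h_t=\big(b+\zeta_h\xi^h_t\big)(t,X^h_t)\,dt+\big(\sigma+\zeta_h\Xi^h_t\big)(t,X^h_t)\,dW_t .
\]
Since $(\xi^h,\Xi^h)\to(\xi,\Xi)$ in $L^2(\mathbb P\otimes dt)$, Gronwall's lemma gives $X^h_t\to X_t$ in $L^2$.

For $t<2h$ the law of $X^h_t$ is $\nu_t$. Let $t\in[kh,(k+1)h)$ with $k\ge2$, and condition on the past up to time $(k-1)h$. On $[(k-1)h,t]$ the process $X^h$ is then a uniformly elliptic diffusion with bounded, spatially Lipschitz coefficients. By Aronson's upper bound \cite{Ar}, $X^h_t$ has a density bounded by $Ch^{-d/2}$. So its density $\eta^h_t$ relative to $\nu_t$ exists, and $\|\zeta_h\eta^h\mathbf 1_{t\ge2h}\|_p<\infty$.

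By \eqref{dual} for $X^h$, Proposition \ref{maxreg} and the bound $n\ge T^{-1/2}$,
\[
|\langle\eta^h-1,f\rangle|\le C\varepsilon\,\|\zeta_h\eta^h\mathbf 1_{t\ge2h}\|_p\,\tn f .
\]
Thus $\|\eta^h\|_p<\infty$ and $\|\eta^h-1\|_p\le C\varepsilon\|\eta^h\|_p$. For small $\varepsilon_0$ this gives $\|\eta^h-1\|_p\le C\varepsilon$. Letting $h\to0$, we find that the left-hand side of \eqref{dual} for $X$ is bounded in absolute value by $C\varepsilon\tn f$. Part (i) follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
\emph{Step 1: reductions.} The scaling $X_{ts}/\sqrt t$, $s\in[0,1]$, preserves the hypotheses up to constants depending on $T$. So we may take $t=T=1$. Increasing $p$, we may assume $\gamma p>1$.

It also suffices to treat the case $b^\mu=b$ for all $p$. Indeed, by Girsanov's theorem $X$ has drift $b$ under an equivalent measure $\mathbb P'$, and $\|d\mathbb P/d\mathbb P'-1\|_{L^{2p}(\mathbb P')}\le C\varepsilon$. Let $\mu'=\eta'\nu_1$ be the law of $X_1$ under $\mathbb P'$. By the Cauchy--Schwarz and Jensen inequalities,
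\[
\int|\eta_1-\eta'|^p\,d\nu_1\le\Big\|\frac{d\mu_1}{d\mu'}-1\Big\|_{L^{2p}(\mu')}^p\Big(\int(\eta')^{2p-1}d\nu_1\Big)^{1/2}\le C\varepsilon^p .
\]

\emph{Step 2: a resolvent formula.} For a bounded Borel error field $e=(e_a,e_b)$, put
\[
K_ef=\tfrac12e_a:\nabla^2u_f+e_b\cdot\nabla u_f .
\]
By Proposition \ref{maxreg}, $K_e$ extends to an operator of norm at most $C\|e\|_\infty$ for $\tn\cdot$. For small $\|e\|_\infty$ the operator $R(e)=(I-K_e^*)^{-1}$ therefore has norm at most $2$ for $\|\cdot\|_p$, and
\begin{equation}\label{resolv}
R(e)-R(e')=R(e)K^*_{e-e'}R(e').
\end{equation}
Take any solution from $x_0$ of the equation with coefficients $(a,b)+e$. By part (i), its relative density $\eta$ has $\|\eta\|_p<\infty$. Identity \eqref{dual} reads $\langle\eta-1,f\rangle=\langle\eta,K_ef\rangle$. Hence $\eta=R(e)1$.

\emph{Step 3: dilation of time.} Let $\lambda\in[\lambda_0,1]$, where $\lambda_0<1$ is close to $1$ and independent of $\varepsilon$. The processes $Y_{\lambda t}$ and $X_{\lambda t}$ have error fields $e^0_\lambda$ and $e^0_\lambda+e_\lambda$, where
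\[
e^0_\lambda(t,x)=\lambda\,(a,b)(\lambda t,x)-(a,b)(t,x),\qquad e_\lambda(t,x)=\big(\lambda(a^\mu-a)(\lambda t,x),\,0\big).
\]
By the hypotheses,
\[
\|e^0_\lambda\|_\infty\le C(1-\lambda),\qquad\|e_\lambda\|_\infty\le C\varepsilon,\qquad\|e_\lambda-e_1\|_\infty\le C\varepsilon(1-\lambda)^\gamma .
\]
Step 2 gives
\[
F_\lambda(t,\cdot):=(\eta_{\lambda t}-1)\frac{\rho_{\lambda t}}{\rho_t}=\big[R(e^0_\lambda+e_\lambda)\,K^*_{e_\lambda}\,R(e^0_\lambda)1\big](t,\cdot).
\]
We use this with the exponents $2p$ and $p$, and compare the three factors with their values at $\lambda=1$ by means of \eqref{resolv}. The result is
\begin{equation}\label{Fl}
\|F_\lambda\|_{2p}\le C\varepsilon,\qquad\|F_\lambda-F_1\|_p\le C\varepsilon(1-\lambda)^\gamma .
\end{equation}

\emph{Step 4: passage to a fixed time.} Let $m(t)=\|\eta_t-1\|_{L^p(\nu_t)}$, which is defined for a.e.\ $t$. Then
\[
m(\lambda t)=\big\|F_\lambda(t,\cdot)\,(\rho_t/\rho_{\lambda t})^{1/q}\big\|_{L^p(\nu_t)} .
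\]
Proposition \ref{kernel} gives $|\log(\rho_t/\rho_{\lambda t})|\le C(1-\lambda)N^2$. With the Gaussian upper bound on $\rho_t$, and $\lambda_0$ close enough to $1$, this implies
\[
\|(\rho_t/\rho_{\lambda t})^{1/q}-1\|_{L^{2p}(\nu_t)}\le C(1-\lambda).
\]
H\"older's inequality and \eqref{Fl} now yield
\[
\int_0^1m(t)^p\,dt\le C\varepsilon^p,\qquad\int_0^1|m(\lambda t)-m(t)|^p\,dt\le C\varepsilon^p(1-\lambda)^{\gamma p}.
\]
Fix $\gamma'\in(1/p,\gamma)$. The substitution $s=\lambda t$ shows that
\[
\iint_{\lambda_0<s<t<1}\frac{|m(t)-m(s)|^p}{|t-s|^{1+\gamma'p}}\,ds\,dt\le C\varepsilon^p .
\]
Since $W^{\gamma',p}(\lambda_0,1)$ embeds in $L^\infty$, we get $m\le C\varepsilon$ a.e.\ on $(\lambda_0,1)$. Finally, $\mu_t$ and $\nu_t$ are weakly continuous in $t$. Lower semicontinuity of $\Df$ for $\varphi(u)=|u-1|^p$ gives $\mu_1\ll\nu_1$ and the bound at $t=1$.
\end{proof}

\subsection{Bounds for errors measured in the mean}\label{sec2}

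When the error is small only on average, the term containing $\eta$ in \eqref{dual} can no longer be absorbed. We replace the linear argument by optimal transport.

\begin{theorem}[\textbf{\textit{Information bound for arbitrary It\^o processes}}]\label{thm2}
Assume {\rm(A)}, and let $X$ be any It\^o process \eqref{Ito} with $\mu_0=\nu_0$. Then, for $\star\in\{\He,\KL\}$,
\begin{equation}\label{main2}
\int_0^T\mathcal D_\star(\mu_t\|\nu_t)\,dt\le C\,\E\int_0^T\Big[\log\frac{eT}{t}\;\ell_\star\big(\alpha_t\,|\,a(t,X_t)\big)+|\beta_t-b(t,X_t)|^2\Big]dt ,
\end{equation}
where $C$ depends only on $d$, $T$ and the bounds in {\rm(A)}. If $a$ is independent of $x$ and $b$ is affine in $x$, then $C$ depends only on $\kappa$, $T$ and the spatial Lipschitz constant of $b$.
\end{theorem}

\begin{rem}
The loss $\ell_\He$ is finite for singular $\alpha$, including $\alpha=0$. Thus the Hellinger bound needs neither ellipticity of the reference dynamics nor a density for $\mu_t$. The bound \eqref{main2} extends at once to every $\Df$ with $\varphi\le\mathrm{const}\cdot\varphi_\star$.
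\end{rem}

The proof uses the following pointwise inequality.

\begin{lem}\label{matrix}
Let $\alpha\ge0$ and $M>0$ be symmetric matrices. Let $s,\bar s$ be symmetric with spectra in $[\kappa^{-1/2},\kappa^{1/2}]$. Then, for $\star\in\{\He,\KL\}$,
\[
\tr\big(\alpha(I-M^{-1})\big)+\tr\big(\bar s^2(I-M)\big)+\kappa^{-1}g_\star(M)\le5\kappa\big(\ell_\star(\alpha|s^2)+|s-\bar s|^2\big).
\]
\end{lem}
\noindent\emph{Proof.} See Appendix \ref{app4}; the first two terms are a difference of squares.

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $l_t=\E\,\ell_\star(\alpha_t|a(t,X_t))$ and $j_t^2=\E|\beta_t-b(t,X_t)|^2$. We may assume that the right-hand side of \eqref{main2} is finite. Since $\tr\alpha\le C(1+\ell_\star)$, $b$ has linear growth and $X_0=x_0$, Gronwall's lemma gives $\E\int_0^T(\tr\alpha_t+|\beta_t|^2)\,dt<\infty$.

\emph{Step 1: regularisation.} Let $W'$ be a Brownian motion and $Z$ a standard Gaussian vector, independent of each other and of everything else. For $h>0$ set
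\[
\tilde X_t=x_0+hZ+\int_0^t\beta_s\,ds+\int_0^t\mathbf 1_{\tr\alpha_s\le1/h}\,d\mathsf M_s+\int_0^t\mathbf 1_{\tr\alpha_s>1/h}\,\sigma(s,X_s)\,dW'_s .
\]
Its diffusion matrix $\tilde\alpha_t$ is bounded, and $\ell_\star(\tilde\alpha_t|a(t,X_t))\le\ell_\star(\alpha_t|a(t,X_t))$. Moreover
\[
\epsilon_h:=\sup_t\E|\tilde X_t-X_t|^2\to0\quad\text{as }h\to0 .
\]
The law $\tilde\mu_t$ of $\tilde X_t$ has a smooth positive density $\tilde\rho_t$. Let $A_t(x)=\E[\tilde\alpha_t|\tilde X_t=x]$. Differentiating the Gaussian kernel gives
\[
\tilde\rho_t^{-1}\dv(A_t\tilde\rho_t)=-h^{-1}\E[\tilde\alpha_tZ\,|\,\tilde X_t=\cdot\,].
\]
By It\^o's formula, $\tilde\mu_t$ and $\nu_t$ solve continuity equations with the velocities
\[
\tilde w_t=\E[\beta_t|\tilde X_t=\cdot\,]-\frac{\dv(A_t\tilde\rho_t)}{2\tilde\rho_t},\qquad w_t=b-\frac{\dv(a\rho_t)}{2\rho_t}.
\]
These lie in $L^2(\tilde\mu_t\,dt)$ and $L^2(\nu_t\,dt)$ on every interval $[s,T]$ with $s>0$. For $w$ this follows from \eqref{logder}.

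\emph{Step 2: dissipation.} The function $\Wa(t)=\Wa_2(\tilde\mu_t,\nu_t)$ is continuous on $[0,T]$. Let $S$ be the Brenier map from $\nu_t$ to $\tilde\mu_t$, and put $\tilde Y=S^{-1}(\tilde X_t)$ and $M=\nabla S(\tilde Y)$. For solutions of continuity equations with square-integrable velocities, $\Wa^2$ is locally absolutely continuous and
\[
(\Wa^2)'(t)\le2\,\E\big\langle\tilde X_t-\tilde Y,\;\tilde w_t(\tilde X_t)-w_t(\tilde Y)\big\rangle\quad\text{for a.e. }t>0;
\]
see \cite[Theorems 8.3.1 and 8.4.7, Remark 8.4.8, Lemma 4.3.4]{AGS}. Apply Lemma \ref{ibp} to $(\tilde\rho_t,A_t,S^{-1})$ and to $(\rho_t,a,S)$. The right-hand side becomes
\[
2\,\E\langle\tilde X_t-\tilde Y,\beta_t-b(t,\tilde Y)\rangle+\E\tr\big(\tilde\alpha_t(I-M^{-1})\big)+\E\tr\big(a(t,\tilde Y)(I-M)\big).
\]
Now use Lemma \ref{matrix} with $s=\sigma(t,X_t)$ and $\bar s=\sigma(t,\tilde Y)$. Since $\sigma$ and $b$ are Lipschitz in $x$,
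\begin{equation}\label{diss}
(\Wa^2)'+\kappa^{-1}G_\star\le C\big(l_t+\Wa^2+\epsilon_h\big)+2\Wa j_t .
\end{equation}

\emph{Step 3: integration.} Drop $G_\star\ge0$ in \eqref{diss} and integrate. Use $\Wa^2(0)\le\epsilon_h$ and
\[
2\int_0^t\Wa j_s\,ds\le\tfrac12\sup_{[0,t]}\Wa^2+2t\int_0^tj_s^2\,ds .
\]
Gronwall's lemma then gives
\begin{equation}\label{Wb}
\Wa^2(t)\le C\Big(\epsilon_h+\int_0^tl_s\,ds+t\int_0^tj_s^2\,ds\Big).
\end{equation}
On the other hand, \eqref{diss} and Corollary \ref{static2} give, for $s>0$,
\[
\int_s^T\mathcal D_\star(\tilde\mu_t\|\nu_t)\,dt\le C\Wa^2(s)+C\int_s^T\Big(l_t+j_t^2+\epsilon_h+\frac{\Wa^2(t)}t\Big)dt .
\]
Insert \eqref{Wb}. Let $h\to0$, using lower semicontinuity and Fatou's lemma, and then let $s\to0$. Since $\int_0^Tt^{-1}\int_0^tl_s\,ds\,dt=\int_0^Tl_s\log(T/s)\,ds$, we obtain \eqref{main2}.

In the affine case $\nu_t$ is Gaussian, with covariance at least $\kappa^{-1}te^{-2LT}I$, where $L$ is the Lipschitz constant of $b$. Then \eqref{st} follows directly from Proposition \ref{static}, with $\omega=\kappa e^{2LT}|v|^2/(2t)$. The constant in \eqref{diss} depends only on $\kappa$ and $L$. This proves the last assertion.
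\end{proof}

\section{Case study}\label{case}

In all examples the approximate dynamics is a one-dimensional Brownian motion.

\subsection{An unresolved oscillating diffusivity}
On the circle $\R/\mathbb Z$, start both dynamics from Lebesgue measure, so that $\nu_t=dx$. Let $\eta_*$ be a smooth, positive, non-constant probability density. For an integer $k\ge1$, take
\[
b^\mu=0,\qquad a^\mu(x)=1/\eta_*(kx).
\]
For $k=1$ the density of $\mu_t$ converges to $\eta_*$ in $\mathcal C^1$ as $t\to\infty$. The density for general $k$ is obtained by evaluating this solution at $(k^2t,kx)$. Hence, for $t>0$ and $k\to\infty$,
\begin{equation}\label{lims}
\Df(\mu_t\|\nu_t)\to\int\varphi(\eta_*)\,dx,\qquad\E\,\ell_\star(a^\mu(X_t)|1)\to\int\ell_\star(1/\eta_*|1)\,\eta_*\,dx=\int\varphi_\star(\eta_*)\,dx .
\end{equation}
We draw three conclusions.

\begin{itemize}
\item[(i)] \emph{Order of the bounds.} For the KL-divergence, the right-hand side of \eqref{BUbound} is asymptotic to $\frac18k^2t\int(\eta_*')^2/\eta_*\,dx$. The bound of \cite{RW} also grows at least like $k^2$. Our bounds are uniform in $k$. For $\eta_*=1+\varepsilon\sin2\pi x$ with $\varepsilon$ small, they are of order $\varepsilon^2$. By \eqref{lims} this is the true order whenever $\varphi''(1)>0$.

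\item[(ii)] \emph{The class of $\varphi$ in Theorem \ref{thm2}.} Suppose that \eqref{main2} holds with $\Df$ on the left and $\ell_\star$ on the right. By \eqref{lims}, $\int\varphi(\eta_*)\,dx\le2C\int\varphi_\star(\eta_*)\,dx$. By approximation this holds when $\eta_*$ equals $u>0$ on an arc of small length $m$ and is constant elsewhere. Dividing by $m$ and letting $m\to0$ gives $\varphi(u)\le2C\varphi_\star(u)$. So no other $\varphi$ is admissible.

\item[(iii)] \emph{The time integral in Theorem \ref{thm2}.} Switch the oscillation on only during $[T-1/k,T]$. Then $\Df(\mu_T\|\nu_T)$ still tends to $\int\varphi(\eta_*)\,dx$, while the right-hand side of \eqref{main2} is $O(1/k)$. So \eqref{main2} has no fixed-time version with the same right-hand side.
\end{itemize}

\subsection{Gaussian perturbations}
Now work on $\R$ with $X_0=Y_0=0$ and $\beta=0$.

If $\alpha=1+\varepsilon$, then $\eta_t(x)=(1+\varepsilon)^{-1/2}\exp\big(\varepsilon x^2/(2t(1+\varepsilon))\big)$. So $\nu_t(\eta_t>u)\ge u^{-2(1+\varepsilon)/\varepsilon}$ for large $u$. Finiteness of $\Df(\mu_t\|\nu_t)$ for a single $\varepsilon>0$ therefore forces $\varphi$ to have polynomial growth, as in Corollary \ref{corphi}. Also $\eta_t\notin L^p(\nu_t)$ when $(p-1)\varepsilon\ge1$. So Theorem \ref{thm1} needs a threshold, and the threshold must depend on $p$.

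Finally, let $T=1$, with $\alpha=1+1/h$ on $[0,h]$ and $\alpha=1$ afterwards. The loss $\ell_\KL$ is at most $1/h$ on $[0,h]$ and zero afterwards, while
\[
\int_h^1\DK(\mu_t\|\nu_t)\,dt=\frac12\int_h^1\Big(\frac1t-\log\Big(1+\frac1t\Big)\Big)dt=\frac12\log\frac1h-O(1).
\]
Thus, for the KL-divergence, the weight in \eqref{main2} cannot be replaced by one that is $o(\log(1/t))$ as $t\to0$.

\section{Conclusions}

For a regular elliptic model, the loss of information in time-marginal predictions can be bounded without spatial derivatives of the Eulerian error and without the score of the reference dynamics. Under (A$^+$), a uniformly small error controls each divergence of polynomial growth in time average. It does so at every time for an SDE whose diffusion error is also small in a H\"older norm in time. Under (A), an error of any size controls the time-integrated Hellinger and KL divergences through its mean loss. We have not treated hypoelliptic approximate dynamics or the dependence of the constants on $T$.

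\appendix
\section{Further proofs}

\subsection{Proof of Proposition \ref{static}}\label{app1}
For $\theta\in\{\frac12,1\}$ the map $S_\theta=\mathrm{id}+\theta v$ is a diffeomorphism of $\R^d$. Put
\[
J_\theta=e^{V-V\circ S_\theta}\det\nabla S_\theta,\qquad\text{so that}\quad\int J_\theta\,d\nu=1 .
\]
We have
\[
-\log J_\theta=\theta\,(\nabla V\cdot v-\dv v)+\Br(y,\theta v)+g_\KL(\nabla S_\theta).
\]
By Lemma \ref{ibp} with $A=I$, the first term is integrable with mean zero, and $G_\He\le d+\int\tr M\,d\nu<\infty$. Since $J_1=(d\nu/d\mu)\circ S$, we have $\DK(\mu\|\nu)=-\int\log J_1\,d\nu$. The first bound follows.

Next, $\log J_{1/2}\le J_{1/2}$ and \eqref{gcomp} show that $\Br(y,v/2)$ is integrable. Using $(\sqrt J-1)^2\le J-1-\log J$, we get
\begin{equation}\label{mid}
\int(\sqrt{J_{1/2}}-1)^2\,d\nu\le-\int\log J_{1/2}\,d\nu\le\int\Br(y,v/2)\,d\nu+\tfrac12G_\He .
\end{equation}
Let $r=\frac12\Br(y,v)-\Br(y,v/2)$. Then
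\[
\frac{\sqrt{J_1}}{J_{1/2}}=e^{-r}\prod_i\Big(1-\frac{(1-\sqrt{m_i})^2}{1+m_i}\Big)\ge1-\chi,\qquad\chi:=\min\{1,\;r^++g_\He(M)\}.
\]
Since $J\le2+2(\sqrt J-1)^2$ and $0\le\chi\le1$,
\[
\DHe(\mu\|\nu)=2-2\int\sqrt{J_1}\,d\nu\le2\int J_{1/2}\,\chi\,d\nu\le4\int\chi\,d\nu+4\int(\sqrt{J_{1/2}}-1)^2\,d\nu .
\]
Insert \eqref{mid}, and note that $r^++\Br(y,v/2)=\max\{\frac12\Br(y,v),\Br(y,v/2)\}\le\omega/2$. This gives the second bound.\qed

\subsection{Proof of Proposition \ref{kernel}}\label{app2}
In Steps 1--3 we assume that $b$ and $\partial_ta$ are bounded, and take $x_t=x_0=0$. The constants use only $d,T,\kappa$, the bound on $\partial_ta$, and the spatial norms of $a$ in $\mathcal C^{2,\delta}$ and of $b$ in $\mathcal C^{1,\delta}$. The generator can be written in divergence form with bounded coefficients, so Aronson's bounds \cite{Ar} give
\begin{equation}\label{aron}
ct^{-d/2}e^{-CN^2}\le\rho_t\le Ct^{-d/2}e^{-cN^2}.
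\end{equation}

\emph{Step 1: proof of \eqref{comm}.} Write $\LG_s=\frac12\Delta_{\mathsf g}+\mathsf Z$ for the metric $\mathsf g=a(s,\cdot)^{-1}$. Let $u=\PP_{s,t}f$ and $\Gamma=\langle a\nabla u,\nabla u\rangle$. Bochner's formula gives
\[
(\partial_s+\LG_s)\Gamma=|\mathrm{Hess}_{\mathsf g}u|_{\mathsf g}^2+(\mathrm{Ric}-2\nabla^{\mathsf g}\mathsf Z-\partial_s\mathsf g)(\nabla^{\mathsf g}u,\nabla^{\mathsf g}u)\ge|\mathrm{Hess}_{\mathsf g}u|_{\mathsf g}^2-C\Gamma .
\]
Also $\langle a\nabla\Gamma,\nabla\Gamma\rangle\le4\Gamma|\mathrm{Hess}_{\mathsf g}u|^2_{\mathsf g}$. Hence $(\partial_s+\LG_s)\sqrt{\Gamma+\epsilon}\ge-C\sqrt{\Gamma+\epsilon}$ for $\epsilon>0$. Apply It\^o's formula and let $\epsilon\to0$. This step uses only two spatial derivatives of $a$ and one of $b$.

\emph{Step 2: proof of \eqref{hardy}.} For $H\in\mathcal C_c^\infty$, It\^o's formula and \eqref{comm} give
\[
|\mathrm{Cov}_{\nu_t}(x_i,H)|=\Big|\int_0^t\!\!\int\langle a\nabla\PP_{s,t}x_i,\nabla\PP_{s,t}H\rangle\,d\nu_s\,ds\Big|\le Ct\int|\nabla H|\,d\nu_t .
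\]
Also $|\int x\,d\nu_t|\le Ct$. For compactly supported $g$, take $H_i=gx_i/N$. Then $|H_i|\le\sqrt t\,g$, $|\nabla H_i|\le C(\sqrt t\,|\nabla g|+g)$ and $\sum_ix_iH_i=t(N-N^{-1})g$. Summing over $i$ gives
\[
\int Ng\,d\nu_t\le C\int\big(\sqrt t\,|\nabla g|+g\big)\,d\nu_t .
\]
This is \eqref{hardy}. The general case follows by cut-off.

\emph{Step 3: proof of \eqref{logder}.} Let $k$ solve $\partial_tk=\LG_t^*k$ with $k(0,\cdot)=1$. The maximum principle gives $c\le k\le C$. Schauder estimates for coefficients that are H\"older in $x$ only \cite{Lie} bound $\nabla k$ and $\nabla^2k$. The ratio $\varrho=\rho/k$ solves
\[
\partial_t\varrho=\tfrac12a:\nabla^2\varrho+\tilde b\cdot\nabla\varrho,\qquad\tilde b=\dv a-b+a\nabla\log k,
\]
with $\tilde b$ and $\nabla\tilde b$ bounded. So $\varrho_s=\tilde\PP_{s,r}\varrho_r$ for $0<r<s$, where $\tilde\PP$ is a Markov evolution in reversed time. Step 1 and Aronson's bounds apply to $\tilde\PP$.

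Fix $t$. On $[t/4,t]\times\R^d$ put $U=1+\log(\sup\varrho/\varrho)\ge1$, with the supremum taken over this strip. By \eqref{aron}, $U(t,\cdot)\le CN^2$. For $r=t/4$ and $s\in[t/2,t]$,
\[
\varrho_sU_s\ge\tilde\PP_{s,r}(\varrho_r\log\varrho_r)-\varrho_s\log\varrho_s=\frac12\int_r^s\tilde\PP_{s,\tau}\frac{\langle a\nabla\varrho_\tau,\nabla\varrho_\tau\rangle}{\varrho_\tau}\,d\tau\ge ct\,\frac{|\nabla\varrho_s|^2}{\varrho_s}.
\]
The identity is justified by first replacing $\varrho$ with $\varrho+\epsilon$. The last inequality uses Cauchy--Schwarz and Step 1. Thus
\begin{equation}\label{sqU}
|\nabla\sqrt U|\le C/\sqrt t\quad\text{on }[t/2,t]\times\R^d ,
\end{equation}
which gives the first bound in \eqref{logder}.

Fix $y$, and put $U_0=U(t,y)$ and $R^2=t/(2U_0)$. For $s\in[t-R^2,t)$, Aronson's lower bound for $\tilde\PP$ gives $\varrho(t,y)\ge c\inf_{B(y,R)}\varrho_s$. So $U(s,\cdot)\ge U_0-C$ at some point of $B(y,R)$. By \eqref{sqU}, $\sqrt{U(s,\cdot)}\ge\sqrt{U_0}-C/\sqrt{U_0}$ on the whole ball, and hence $U(s,\cdot)\ge U_0-C$ there. In other words,
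\[
\varrho\le C\varrho(t,y)\quad\text{on }[t-R^2,t]\times B(y,R).
\]
The interior Schauder estimate now gives $|\nabla^2\varrho(t,y)|\le CR^{-2}\varrho(t,y)\le Cn^2\varrho(t,y)$. This proves the second bound in \eqref{logder}. The bound on $\partial_t\log\rho_t$ follows from the forward equation.

\emph{Step 4: unbounded drift.} Under (A), let $\psi_t$ be the flow of $b$. The derivatives of $\psi_t^{\pm1}$ of orders $1,2,3$ are bounded and $\delta$-H\"older. The process $\psi_t^{-1}(Y_t)$ is a diffusion with drift $(\frac12a:\nabla^2\psi_t^{-1})\circ\psi_t$, which is bounded in $\mathcal C^{1,\delta}$. Its diffusion matrix
\[
\hat a=(\nabla\psi_t)^{-1}(a\circ\psi_t)(\nabla\psi_t)^{-\top}
\]
is uniformly elliptic and bounded in $\mathcal C^{2,\delta}$. Moreover
\[
\partial_t\hat a=(\nabla\psi_t)^{-1}\Big(\big[(\partial_t+b\cdot\nabla)a-(\nabla b)a-a(\nabla b)^\top\big]\circ\psi_t\Big)(\nabla\psi_t)^{-\top}
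\]
is bounded. Steps 1--3 apply to this process. The estimates \eqref{logder} and \eqref{hardy} transfer to $Y_t$ under the change of variables $\psi_t$, which sends $x_0$ to $x_t$.\qed

\subsection{Proof of Proposition \ref{maxreg}}\label{app3}
Write $u=u_f$, and note that $\tn{\bar f}\le2\tn f$.

\emph{Step 1: $\tn{u/t}\le C\tn f$.} For $g\in\mathcal C_c^\infty(\R^d)$ let $I(r)=\int\langle a\nabla\PP_{r,t}g,\nabla\PP_{r,t}g\rangle\,d\nu_r$. Since $Y_0$ is deterministic,
\[
\mathrm{Var}_{\nu_s}(\PP_{s,t}g)=\int_0^sI(r)\,dr,\qquad s\le t .
\]
By \eqref{comm}, $I(r)\le CI(r')$ for $r\le r'$. Therefore $\int_0^sI\le C(s/t)\int_0^tI$.

So the map $g\mapsto\PP_{s,t}g-\int g\,d\nu_t$ has norm at most $C(s/t)^{1/2}$ from $L^2(\nu_t)$ to $L^2(\nu_s)$. Its norm between the $L^1$ spaces is at most $2$. By the Riesz--Thorin theorem, its norm between the $L^q$ spaces is at most $C(s/t)^{1/p}$. Hardy's inequality on the half-line applies because $\vartheta>0$, and it gives
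\[
\tn{u/t}^q\le C\int_0^Ts^{\vartheta-1}\Big(\int_s^Tt^{-1/p}\|f_t\|_{L^q(\nu_t)}\,dt\Big)^qds\le C\tn f^q .
\]

\emph{Step 2: $\tn{n^2u}\le C\tn f$.} Let $g=(u^2+\epsilon)^{q/4}$ and $w=t^\vartheta n^{2q-2}$. Since $1<q\le2$ and $n^2=1/t+|x|^2/t^2$, direct computation gives
\[
(\partial_t+\LG_t)g^2\ge c|\nabla g|^2-qg^{2-2/q}|\bar f|,\qquad|\nabla w|\le\frac{Cw}{\sqrt t},\qquad|(\partial_t+\LG_t)w|\le\frac{Cw}t .
\]
By Young's inequality,
\[
\frac d{dt}\int wg^2\,d\nu_t\ge\int w\Big(c|\nabla g|^2-\frac{Cg^2}t-qg^{2-2/q}|\bar f|\Big)d\nu_t .
\]
Applying \eqref{hardy} to $wng^2$ and using the Cauchy--Schwarz inequality, we also get
\[
\int wn^2g^2\,d\nu_t\le C\int w\big(|\nabla g|^2+g^2/t\big)\,d\nu_t .
\]
Combine these two inequalities and integrate over $[s,T]$ with $s>0$. The boundary term at $s$ has a favourable sign, and the one at $T$ vanishes as $\epsilon\to0$. In that limit,
\[
\int_s^T\!t^\vartheta\!\int|n^2u|^q\,d\nu_t\,dt\le C\int_s^T\!t^\vartheta\!\int|n^2u|^{q-1}\Big(\frac{|u|}t+|\bar f|\Big)d\nu_t\,dt .
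\]
The left-hand side is finite. Apply H\"older's inequality and Step 1, and let $s\to0$.

\emph{Step 3: derivatives.} Extend $u$ and $\bar f$ by zero, and the coefficients constantly, beyond time $T$. For $z=(t,x)$ let $r=r(z)=1/(4n(z))$ and
\[
Q_z=[t,t+r^2)\times B(x,r),\qquad Q'_z=[t,t+4r^2)\times B(x,2r).
\]
The matrix $a$ is Lipschitz in $(t,x)$, $b$ is bounded and $r\le\sqrt T$. So the interior parabolic $L^q$ estimate \cite{Kr} holds with a constant independent of $z$:
\begin{equation}\label{loc}
\int_{Q_z}\big(|\nabla^2u|+r^{-1}|\nabla u|\big)^q\le C\int_{Q'_z}\big(|\bar f|+r^{-2}|u|\big)^q .
\end{equation}
On the part of $Q'_z$ before time $T$, each of $t$, $n$ and $\rho$ is comparable to its value at $z$. For $\rho$ this follows from the bounds on $\nabla\log\rho$ and $\partial_t\log\rho$. Since $n$ varies slowly at scale $r$, for fixed $z'$ the sets $\{z:z'\in Q_z\}$ and $\{z:z'\in Q'_z\}$ both have measure comparable to $r(z')^{d+2}$.

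Multiply \eqref{loc} by $t^\vartheta\rho(z)r(z)^{-d-2}$ and integrate over $z\in(0,T)\times\R^d$. By Fubini's theorem and Step 2,
\[
\tn{\nabla^2u}+\tn{n\nabla u}\le C\big(\tn{\bar f}+\tn{n^2u}\big)\le C\tn f .
\]
This completes the proof.\qed

\subsection{Proof of Lemma \ref{matrix}}\label{app4}
Let $R=(s^{-1}\alpha s^{-1})^{1/2}$ and $\varsigma=sR$. Then $\varsigma\varsigma^\top=\alpha$ and $|R-I|^2=\ell_\He$. Expanding the squares gives
\[
\tr\big(\alpha(I-M^{-1})\big)+\tr\big(\bar s^2(I-M)\big)=|\varsigma-\bar s|^2-Q,\qquad Q:=|M^{-1/2}(\varsigma-M\bar s)|^2 .
\]
Moreover $|\varsigma-\bar s|^2\le2\kappa\ell_\He+2|s-\bar s|^2$.

For $\star=\He$, work in an orthonormal eigenbasis of $M$ and denote rows by subscripts. We have $(m_i-1)\bar s_i=(\varsigma_i-\bar s_i)-(\varsigma_i-m_i\bar s_i)$, and so
\[
(m_i-1)^2|\bar s_i|^2\le(1+m_i)\big(|\varsigma_i-\bar s_i|^2+m_i^{-1}|\varsigma_i-m_i\bar s_i|^2\big).
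\]
Since $|\bar s_i|^2\ge\kappa^{-1}$, this gives $\kappa^{-1}g_\He(M)\le|\varsigma-\bar s|^2+Q$. The claim follows.

For $\star=\KL$ we may assume $\alpha>0$. For a matrix $B$ with positive determinant, write $h(B)=\tr B-d-\log\det B$, and take $B=\varsigma\bar s^{-1}$. From $\tr(B^\top M^{-1}B)\ge d+\log\det(B^\top M^{-1}B)$ we get
\[
\kappa Q\ge|M^{-1/2}(B-M)|^2\ge g_\KL(M)-2h(B).
\]
With $P=\bar s^{-1}s$ we have $h(B)=h(P)+h(R)+\tr\big((P-I)(R-I)\big)$. The matrix $P$ is similar to $P'=\bar s^{-1/2}s\bar s^{-1/2}\ge\kappa^{-1}I$, so
\[
h(P)\le\kappa|P'-I|^2\le\kappa^2|s-\bar s|^2 .
\]
Also $|P-I|^2\le\kappa|s-\bar s|^2$ and $2h(R)+|R-I|^2=\ell_\KL$. Hence $2h(B)\le\ell_\KL+3\kappa^2|s-\bar s|^2$. The left-hand side in the lemma is therefore at most
\[
2\kappa\ell_\He+2|s-\bar s|^2+\kappa^{-1}\ell_\KL+3\kappa|s-\bar s|^2\le5\kappa\big(\ell_\KL+|s-\bar s|^2\big),
\]
as claimed.\qed

\end{document}
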